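\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cK{\mathcal{K}}
\newcommand\cR{\mathcal{R}}
\newcommand{\growth}{\mathrm{growth}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[The Leading Constant in the Growth Factor]{On the Leading Constant in the Growth Factor of Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Urschel proved that partial pivoting on an $n\times n$ standard Gaussian matrix rarely produces growth above $\sqrt n\,e^{O(\sqrt{\log n})}$. We identify the leading constant, in exact arithmetic. Outside the last $\omega$ rows, for any $\omega\to\infty$ with $\omega=o(n)$, the largest entry of $U$ divided by $\sqrt n$ converges in probability to an explicit number $\kappa=3.8700\ldots$. The full growth factor divided by $\sqrt{n/\log n}$ is tight, and every subsequential limit law has unbounded support with left endpoint exactly $\kappa/2$. For each fixed $\delta\in(0,1)$, we also find the exact polynomial decay rate of the probability that an entry outside the last $n^\delta$ rows exceeds $x\sqrt n$, for every $x>\kappa$. We do not prove that the limit law is unique.
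\end{abstract}

\maketitle

\section{Introduction}
Gaussian elimination solves a linear system by writing its matrix as $A=LU$, with $L$ unit lower triangular and $U$ upper triangular. The accuracy lost in finite precision depends on the size of these factors \cite[Chapter 9]{higham}. As in \cite{urschel}, we measure that size by
\[\growth(A)=\max\left\{\|L\|_{\max},\frac{\|U\|_{\max}}{\|A\|_{\max}}\right\},\]
where $\|\cdot\|_{\max}$ is the largest absolute value of an entry. Everything below concerns exact arithmetic.

\subsection{Partial Pivoting}
At step $t$, partial pivoting selects the remaining row whose current entry in column $t$ is largest in absolute value. We write $\Pi(A)$ for $A$ with its rows in the order selected. This rule forces $\|L\|_{\max}=1$, but still allows growth $2^{n-1}$ \cite{wilkinson}.

Let $G\in\R^{n\times n}$ have independent $N(0,1)$ entries. Trefethen and Schreiber \cite{ts} studied $\growth(\Pi(G))$ through experiments and a statistical model, and Trefethen conjectured that it exceeds $n^{1/2+\epsilon}$ with superpolynomially small probability \cite{tb}. Huang and Tikhomirov \cite{ht} obtained the first polynomial bound, and Trefethen \cite{trefethen} treated the last pivot. Urschel \cite{urschel} settled the conjecture by showing that, for every $\alpha>0$ and all large $n$,
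\begin{equation}\label{eq:urschel}
\P\left[\growth(\Pi(G))>\sqrt n\,e^{C_\alpha\sqrt{\log n}}\right]<n^{-\alpha}.
\end{equation}
In the other direction, Spielman and Yu \cite{sy} showed that growth $n^{1/2+\epsilon}$ has at least inverse quasi-polynomial probability. These results determine the typical growth up to a factor $n^{o(1)}$. Urschel's experiments suggest a narrowing distribution, and he raises the possibility that the normalized growth tends to a constant.

\subsection{Our Contributions}
For $x>\sqrt2$, let $a\in(0,1)$ be the solution of $x^2=(1+a)/a^3$, and put
\begin{equation}\label{eq:rate}
I(x)=a+a^2-2-3\log a,\qquad \lambda(x)=1-a^2 .
\end{equation}
Set $I(x)=0$ for $x\le\sqrt2$. The function $I$ is continuous, and it increases strictly to infinity on $[\sqrt2,\infty)$. Define $\kappa$ by $I(\kappa)=1$. Explicitly,
\[\kappa=\sqrt{\frac{1+a}{a^3}}=3.8700\ldots,\qquad\text{where}\quad a+a^2-3\log a=3,\quad a=0.4602\ldots .\]
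Throughout, $\Pi(G)=LU$ and $M_k=\max_j|U_{kj}|$. Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] If $k_n/n\to\beta\in(0,1]$ and $n-k_n\to\infty$, then
\[\frac1{\sqrt n}\max_{k\le k_n}M_k\overset{p}{\longrightarrow}\kappa\sqrt\beta .\]
\item[(ii)] The variables $\Gamma_n=2\sqrt{(\log n)/n}\;\growth(\Pi(G))$ are tight. For $x<\kappa$ we have $\P[\Gamma_n\le x]\to0$, and for $x>\kappa$,
\[0<\liminf_{n\to\infty}\P[\Gamma_n\le x]\le\limsup_{n\to\infty}\P[\Gamma_n\le x]<1 .\]
\end{enumerate}
\end{theorem}

Thus the growth is at least $(1.9350\ldots-o(1))\sqrt{n/\log n}$ with probability tending to one, and this constant cannot be increased. Any excess over it comes from a number of final rows that is bounded in probability. These rows prevent $\Gamma_n$ from converging to a constant.

Our second theorem works at the probability scale of \eqref{eq:urschel}. Outside the last $n^\delta$ rows, it bounds the entries of $U$ by a constant multiple of $\sqrt n$, with the optimal constant for each $\alpha$.

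\begin{theorem}\label{thm:tail}
For fixed $\delta\in(0,1)$ and $x>\kappa$,
\[\P\left[\max_{k\le n-n^\delta}M_k>x\sqrt n\right]=n^{-\delta(I(x)-1)+o(1)} .\]
\end{theorem}

Both theorems rest on a large deviation estimate for one row.

\begin{theorem}\label{thm:row}
Fix $x>\sqrt2$ and write $m=n-k+1$. As $m\to\infty$, uniformly over all $n$ and all $k>\lceil(\log m)^{3/2}\rceil$,
\[\P\left[M_k>x\sqrt k\right]=m^{-I(x)+o(1)} .\]
\end{theorem}

We leave open whether $\Gamma_n$ converges in distribution. For the last $n^{o(1)}$ rows at failure probability $n^{-\alpha}$, we do not improve on \eqref{eq:urschel}.

Several ingredients come from earlier work. The description of the unselected rows as Gaussian vectors conditioned on a polytope is due to Huang and Tikhomirov \cite{ht}. Urschel \cite{urschel} studies that law through log-concavity, and writes entries of $U$ as elimination row norms times independent normals. We use both ideas. Modelling a pivot as the largest of independent normals goes back to \cite{ts}. We prove a version of that model which is accurate enough for rare events, and then solve it by comparison with Wishart matrices.

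\subsection{Remainder of Paper}
Section \ref{sec:technical} contains three lemmas that do not involve pivoting. Section \ref{sec:pivot} outlines the argument and approximates the conditional law of a pivot row. Section \ref{sec:growth} derives the large deviations of the entries of $U$ and proves the three theorems.

\section{Convex Sets and Wishart Matrices}\label{sec:technical}
Let $\gamma$ be standard Gaussian measure, $W$ a standard normal variable, $P_E$ the orthogonal projection onto a subspace $E$, and $\|\cdot\|$ the Euclidean or operator norm.

\begin{lemma}\label{lm:convex}
Let $\cK=\bigcap_i\{x:|x\cdot z_i|\le\theta_i\}$ be a finite intersection, with $\|z_i\|=1$ and $\theta_i>0$. For a subspace $E$ and $w\in E$, let $h_E(w)=\P[w+\xi\in\cK]$, where $\xi$ is standard Gaussian in $E^\perp$.
\begin{enumerate}
\item[(a)] The function $h_E$ is even and non-increasing along rays from $0$. Hence $\gamma(\cK)\le h_E(0)$, and if $X$ has law $\gamma$ conditioned on $\cK$, then $\|P_EX\|^2$ is stochastically at most $\chi^2_{\dim E}$.
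\item[(b)] If $\delta_i=|w\cdot z_i|\le\theta_i-1$ for all $i$, then
\[h_E(w)\ge\Big(1-2\sum_i\delta_ie^{-(\theta_i-\delta_i)^2/2}\Big)h_E(0).\]
\end{enumerate}
\end{lemma}

\begin{proof}
Marginals of log-concave functions are log-concave \cite[Theorem 6]{prekopa}, so $h_E$ is even and log-concave. The density of $P_EX$ with respect to Gaussian measure on $E$ is $h_E/\gamma(\cK)$. This gives (a).

If $\xi\in\cK$ and $w+\xi\notin\cK$, then $|\xi\cdot z_i|>\theta_i-\delta_i$ for some $i$. Let $\sigma^2\le1$ be the variance of $\xi\cdot z_i$, which we may assume is positive. Apply (a) inside $E^\perp$. Given $\xi\in\cK$, the density of $|\xi\cdot z_i|$ is that of $\sigma|W|$ times a non-increasing function that vanishes beyond $\theta_i$. The conditional probability of $|\xi\cdot z_i|>\theta_i-\delta_i$ is therefore at most
\[\frac{\P[\theta_i-\delta_i<\sigma|W|\le\theta_i]}{\P[\sigma|W|\le\theta_i]} .\]
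The denominator is at least $\frac12$, and the density of $\sigma|W|$ at $y\ge1$ is at most $e^{-y^2/2}$. A union bound proves (b).
\end{proof}

When $\dim E=1$, part (a) is \v Sid\'ak's inequality \cite{sidak}: $\gamma(\cK\cap\mathcal S)\ge\gamma(\cK)\gamma(\mathcal S)$ for every symmetric slab $\mathcal S$.

For $y\in\R^2$, let $C(y)$ be the upper triangular matrix with positive diagonal and $C(y)^TC(y)=I+yy^T$. For $f>0$, define the probability density
\[q_f(y)=\frac f{2\pi}(1+\|y\|^2)^{-f/2-1}.\]

\begin{lemma}\label{lm:wishart}
Let $g_1,g_2,\ldots$ be independent standard Gaussian vectors in $\R^2$ and $\Omega_\nu=\sum_{i\le\nu}g_ig_i^T$. For $\nu\ge2$, write $\Omega_\nu^{-1}=\hat B_\nu^T\hat B_\nu$ with $\hat B_\nu$ upper triangular with positive diagonal. There are vectors $\hat y_\nu$, $\nu\ge3$, with densities $q_{\nu-2}$, such that
\[\hat B_{\nu-1}=C(\hat y_\nu)\hat B_\nu,\qquad\|\hat y_\nu\|^2=g_\nu^T\Omega_{\nu-1}^{-1}g_\nu,\]
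and $\hat y_3,\ldots,\hat y_\nu,\hat B_\nu$ are independent for each $\nu$. Moreover,
\[\hat B_\nu^{-1}=\begin{bmatrix}S_1&S_0\\0&S_2\end{bmatrix}\quad\text{with independent}\quad S_1^2\sim\chi^2_{\nu-1},\quad S_2^2\sim\chi^2_\nu,\quad S_0\sim N(0,1).\]
\end{lemma}

\begin{proof}
The $\nu\times2$ matrix with rows $(\hat B_\nu g_i)^T$ has orthonormal columns. By left orthogonal invariance, it is uniformly distributed and independent of $(\Omega_\nu,g_{\nu+1},g_{\nu+2},\ldots)$. So $b=\hat B_\nu g_\nu$ has the law of two coordinates of a uniform unit vector in $\R^\nu$. Then $\hat y_\nu=b/\sqrt{1-\|b\|^2}$ is a standard Gaussian vector divided by an independent $\chi_{\nu-2}$, and has density $q_{\nu-2}$. We have
\[\Omega_{\nu-1}^{-1}=\hat B_\nu^T(I-bb^T)^{-1}\hat B_\nu=\hat B_\nu^T(I+\hat y_\nu\hat y_\nu^T)\hat B_\nu,\]
which gives the recursion. Taking determinants gives the formula for $\|\hat y_\nu\|^2$. Independence holds because $(\Omega_\nu,g_{\nu+1},\ldots)$ determines all later $\hat y$ and $\hat B$. The last claim is Bartlett's decomposition \cite[Section 3.2.4]{muirhead}, with the coordinates reversed.
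\end{proof}

Let $\psi(\alpha)=\alpha-1-\log\alpha$.

\begin{lemma}\label{lm:rate}
For every $y>0$,
\begin{equation}\label{eq:var}
I(y)=\min\left\{\psi(\alpha)+\psi(\beta)+\vartheta-1\;:\;\alpha,\beta>0,\ \vartheta\ge1,\ \frac{1+\vartheta/\alpha}{\beta}\ge y^2\right\}.
\end{equation}
If $x>\sqrt2$ and $\lambda=\lambda(x)$, then $I(y)\ge I(x)+\lambda\log(y^2/x^2)$ for all $y>0$. In particular, $I(y)+\lambda x^2/y^2$ attains its minimum $I(x)+\lambda$ only at $y=x$.
\end{lemma}

\begin{proof}
Consider $\psi(\alpha)+\psi(\beta)+\vartheta-1-\lambda\log((1+\vartheta/\alpha)/\beta)$. Its derivative in $\vartheta$ is $1-\lambda/(\alpha+\vartheta)>0$. At $\vartheta=1$, its derivatives in $\alpha$ and $\beta$ are $(\alpha^2-1+\lambda)/(\alpha^2+\alpha)$ and $(\beta-1+\lambda)/\beta$. So it is smallest at $(\alpha,\beta,\vartheta)=(a,a^2,1)$, where it equals $I(x)-\lambda\log x^2$. This proves \eqref{eq:var} at $y=x$. For $y\le\sqrt2$, the point $(1,1,1)$ proves \eqref{eq:var}. The same minimization now gives the inequality for all $y$. The last claim follows since $\log z+1/z>1$ for $z\ne1$.
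\end{proof}

\section{The Distribution of a Pivot Row}\label{sec:pivot}
Let $p_1,\ldots,p_n$ be the rows of $\Pi(G)$ and $\cG_t=\sigma(p_1,\ldots,p_t)$. Thus we reveal entire pivot rows, one at a time. Put $m_t=n-t+1$ and $\ell_t=\log m_t$. Identify $\R^j$ with the span of the first $j$ coordinate vectors, and let
\[N_{t,j}=\{x\in\R^j:x\perp p_1,\ldots,p_{t-1}\}.\]
Almost surely $\dim N_{t,j}=j-t+1$ for $j\ge t-1$. For $j\ge t$, let $z_{t,j}$ be the unit vector in $N_{t,j}$ that is orthogonal to $N_{t,j-1}$ and has positive $j$th coordinate. These vectors are $\cG_{t-1}$-measurable. Define
\[z_t=z_{t,t},\qquad\eta_{t,j}=p_t\cdot z_{t,j},\qquad\theta_t=|\eta_{t,t}|,\qquad R_{t,j}=\|P_{N_{t,j}}p_t\|^2=\sum_{l=t}^j\eta_{t,l}^2 .\]
After $t-1$ steps, the entry in column $t$ of a remaining row $x$ is $x\cdot z_t$ divided by the $t$th coordinate of $z_t$. So $p_t$ maximizes $|x\cdot z_t|$ among the $m_t$ remaining rows. Given $\cG_{t-1}$, these rows are independent, with law $\gamma$ conditioned on
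\[\cK_t=\{x:|x\cdot z_i|\le\theta_i\text{ for all }i<t\},\]
because membership in $\cK_t$ says exactly that a row lost all earlier comparisons. Let $F_t$ be the distribution function of $|x\cdot z_t|$ under this law. The conditional density of $p_t$ with respect to $\gamma$ is
\begin{equation}\label{eq:density}
m_t\,\gamma(\cK_t)^{-1}\,\mathbf 1_{\cK_t}(x)\,F_t(|x\cdot z_t|)^{m_t-1}.
\end{equation}
By Lemma \ref{lm:convex}(a), every $\cG_{t-1}$-measurable subspace $E$ satisfies
\begin{equation}\label{eq:crude}
\P\left[\|P_Ep_t\|^2>y\mid\cG_{t-1}\right]\le m_t\,\P[\chi^2_{\dim E}>y]\le m_t\,2^{\dim E/2}e^{-y/4}.
\end{equation}

All estimates at step $t$ are uniform in $n$, and assume that $m_t$ exceeds a constant depending only on the fixed parameters. An event is \emph{negligible} at step $t$ if its probability is $O(m_t^{-A})$ for every $A$, uniformly in $n$ and $t$. By Markov's inequality, its conditional probability given any $\sigma$-field is then $O(m_t^{-A})$ outside another negligible event. Positive constants $c,C$ may change from line to line.

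\subsection{A High-Level Outline of the Proof}
If the constraint $\cK_t$ were absent, then $\eta_{t,t}$ would be the largest in absolute value of $m_t$ independent standard normals, and the other $\eta_{t,j}$ would be independent standard normals. For $E\ni z_t$, we call the resulting law of $P_Ep_t$ the \emph{ideal law} on $E$. The constraint is not globally small, since $\gamma(\cK_t)$ is about $m_t/n$. However, if the earlier normals $z_i$ are nearly orthogonal, it has little effect on marginals of low dimension (Proposition \ref{prop:compare}). In turn, nearly ideal marginals force the next normal to be nearly orthogonal to the earlier ones. This closes an induction (Proposition \ref{prop:regular}).

The pair $(U_{kk},U_{k,k+1})$ is given by a product of $2\times2$ triangular matrices, one for each earlier step. The distant factors obey a law of large numbers. In the recent factors we have $\theta_t^2\approx2\ell_k$, so they resemble the chain of Lemma \ref{lm:wishart} stopped at $\nu\approx2\ell_k$. Large deviations of that chain have polynomial probability in $m_k$, and they produce the function $I$. The equation $I(\kappa)=1$ balances this probability against the number of rows.

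\subsection{Comparison with the Ideal Law}
Set $c_0=10^{-5}$ and
\[\tau_t^2=2\ell_t-6\log\ell_t,\qquad\bar\tau_t^2=2\ell_t+2\ell_t^{0.6},\qquad\epsilon_t=e^{-\sqrt{\ell_t}} .\]
Let $\cR_t\in\cG_{t-1}$ be the event that $\theta_i\ge\tau_i$ for all $i<t$ and that, for all $i<j\le t$,
\begin{equation}\label{eq:overlap}
|z_i\cdot z_j|\le\begin{cases}1-\ell_j^{-0.15}&\text{if }j-i\le\ell_j^{1.1},\\(j-i)^{-c_0}&\text{otherwise.}\end{cases}
\end{equation}
A vector $w$ is \emph{$b$-safe} at step $t$ if $\|w\|\le\ell_t^3$ and $|w\cdot z_i|\le\tau_i-b\,\ell_i^{0.3}$ for all $i<t$. We write \emph{safe} for $1$-safe. In this subsection $m=m_t$, $\ell=\ell_t$, and $h_E$ refers to $\cK_t$.

\begin{proposition}\label{prop:compare}
Let $E\ni z_t$ be $\cG_{t-1}$-measurable, with $\dim E\le\ell^5$. On $\cR_t$, the conditional density of $P_Ep_t$ with respect to the ideal law is at most $1+\epsilon_t$ at every $w$ with $|w\cdot z_t|\ge\tau_t$, and at least $1-\epsilon_t$ at every safe $w$. Also, $\P[\theta_t<\tau_t\mid\cG_{t-1}]\le e^{-\ell^2}$ on $\cR_t$.
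\end{proposition}

The proof needs the following facts about safe vectors.

\begin{lemma}\label{lm:safe}
Suppose that $\cR_t$ holds and $\dim E\le\ell^5$. Put $\epsilon'=e^{-\ell^{0.55}}$.
\begin{enumerate}
\item[(a)] If $|\theta|\le\bar\tau_t$, then $\theta z_t$ is $3$-safe.
\item[(b)] With probability at least $1-\epsilon'$, a standard Gaussian vector $g$ in $E$ satisfies $\|g\|\le\ell^3/2$ and $|g\cdot z_i|\le\ell_i^{0.3}$ for all $i<t$.
\item[(c)] If $w\in E$ is safe, then $h_E(w)\ge(1-\epsilon')h_E(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t-i\le\ell^{1.1}$, then $|\theta z_t\cdot z_i|\le\sqrt{2\ell}-\ell^{0.35}$, while $\tau_i\ge\sqrt{2\ell}-o(1)$ and $\ell_i\le\ell+1$. Otherwise $|\theta z_t\cdot z_i|=o(\sqrt\ell)\le\tau_i/2$. This proves (a).

Divide the indices $i<t$ into blocks $\{\mu\le m_i<2\mu\}$, where $\mu=m,2m,4m,\ldots$. Fix a block, and write $\Lambda=\log\mu\ge\ell$ and $\rho_i=\|P_Ez_i\|$. By \eqref{eq:overlap} and Gershgorin's theorem, the Gram matrix of any $r$ normals in the block has norm at most $C\Lambda^{1.1}r^{1-c_0}$. The sum of their $\rho_i^2$ is at most $\dim E$ times this norm. Hence the $r$th largest $\rho_i$ in the block satisfies
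\begin{equation}\label{eq:sorted}
\rho_{(r)}\le\Lambda^4r^{-c_0/2}.
\end{equation}

For (b), at most $\Lambda^{10/c_0}$ indices in the block have $\rho_i>1/\Lambda$, and each violates the bound with probability at most $e^{-\Lambda^{0.6}/2}$. Each of the other indices, of which there are at most $\mu$, violates it with probability at most $e^{-\Lambda^{2.6}/2}$. Sum over the blocks, and use a $\chi^2$ tail bound for $\|g\|$.

For (c), apply Lemma \ref{lm:convex}(b), noting that $\delta_i\le\Lambda^3\rho_i$ and $\theta_i-\delta_i\ge\tau_i-\delta_i\ge\Lambda^{0.3}$. At most $\Lambda^{16/c_0}$ indices in the block have $\delta_i>1/\Lambda$, and each contributes at most $\tau_ie^{-\Lambda^{0.6}/2}$ to the sum. For the others,
\[e^{-(\theta_i-\delta_i)^2/2}\le e^{-\tau_i^2/2+\tau_i\delta_i}\le C\Lambda^3/\mu .\]
By \eqref{eq:sorted}, they contribute at most $C\Lambda^{10}\mu^{-c_0/2}$ in total. The sum over all blocks is at most $\epsilon'/2$.
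\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Let $Q(\theta)=\P[|W|>\theta]$. By \eqref{eq:density}, the relative density at $w$, with $\theta=|w\cdot z_t|$, is
\[\frac{h_E(w)}{\gamma(\cK_t)}\left(\frac{F_t(\theta)}{1-Q(\theta)}\right)^{m-1}.\]
Lemma \ref{lm:convex}(a) gives $F_t\ge1-Q$ and $\gamma(\cK_t)\le h_E(0)$. The lower bound now follows from Lemma \ref{lm:safe}(c).

For the upper bound, Lemma \ref{lm:safe}(b) and (c) give $\gamma(\cK_t)=\E\,h_E(g)\ge(1-2\epsilon')h_E(0)$. So the first factor is at most $1+3\epsilon'$. Parts (a) and (c), applied to the line through $z_t$, give
\[1-F_t(\theta)\ge(1-\epsilon')\big(Q(\theta)-Q(\bar\tau_t)\big).\]
We have $c\,\ell^{2.5}\le mQ(\tau_t)\le\ell^3$ and $mQ(\bar\tau_t)\le e^{-\ell^{0.6}}$. For $\theta\ge\tau_t$, the second factor is therefore at most $\exp(2\epsilon'\ell^3+2e^{-\ell^{0.6}})$, and the product is at most $1+\epsilon_t$. The same inequality gives $F_t(\tau_t)^m\le e^{-\ell^2}$.
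\end{proof}

\subsection{The Normals Stay Nearly Orthogonal}

\begin{proposition}\label{prop:regular}
The complement of $\cR_t$ is negligible at step $t$. So is the event that
\begin{equation}\label{eq:plane}
\|P_{N_{t,t+1}}z_i\|\le(t-i)^{-c_0}
\end{equation}
fails for some $i$ with $t-i>\ell_t^{1.1}$.
\end{proposition}

\begin{proof}
The event $\cR_1$ always holds. We show that, except with probability $\exp(-\ell_t^{1.03})$, the event $\cR_{t-1}$ implies both $\cR_t$ and \eqref{eq:plane}. Summing over the first step of failure then proves the proposition. Proposition \ref{prop:compare} handles the condition $\theta_{t-1}\ge\tau_{t-1}$. Fix $i<t$ and let $v=t-i$.

Suppose first that $v\le\ell_t^{1.1}$. Both $z_i$ and $z_t$ lie in $N_{i,t}$, and $z_t$ is orthogonal to $P_{N_{i,t}}p_i$. Hence $(z_i\cdot z_t)^2\le1-\theta_i^2/R_{i,t}$. We have $\theta_i^2\ge\ell_t$, and \eqref{eq:crude} gives $R_{i,t}\le8\ell_t^{1.1}$ except with probability $\exp(-\ell_t^{1.1})$. This yields the first case of \eqref{eq:overlap}.

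Now let $v>\ell_t^{1.1}$. It suffices to prove \eqref{eq:plane}, since $z_t\in N_{t,t+1}$. For $i\le j\le t$, put $b_j=P_{N_{j,t+1}}z_i$, which we may assume is non-zero, and $\hat b_j=b_j/\|b_j\|$. Then
\[\|b_{j+1}\|^2=\|b_j\|^2\left(1-\frac{(p_j\cdot\hat b_j)^2}{R_{j,t+1}}\right).\]
Call step $j$ successful if $|p_j\cdot\hat b_j|\ge\frac14$ or if $\cR_j$ fails. Under the ideal law on the span of $z_j$ and $b_j$, we have $p_j\cdot\hat b_j=\alpha\eta_{j,j}+\beta W$ with $\alpha^2+\beta^2=1$. This is smaller than $\frac14$ in absolute value with probability at most $0.4$: use the density of $W$ if $|\beta|\ge\frac12$, and the size of $\theta_j$ otherwise. By Proposition \ref{prop:compare}, each step has conditional probability of success at least $\frac12$.

Consider a dyadic range $t-j\in[d,2d)$ with $v^{0.95}\le d\le v/2$. By the Azuma--Hoeffding inequality, it contains at least $d/4$ successes, except with probability $e^{-d/8}$. Since $d\ge\ell_t^{1.045}$, \eqref{eq:crude} gives $R_{j,t+1}\le8(t-j)\le16d$ throughout the range, except with probability $de^{-d}$. On $\cR_{t-1}$, the range therefore multiplies $\|b_j\|^2$ by at most
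\[\left(1-\frac1{256d}\right)^{d/4}\le e^{-1/1024}.\]
There are at least $0.05\log v$ disjoint ranges, so $\|b_t\|\le v^{-c_0}$ except with probability $\exp(-v^{0.95}/10)$. Summing the failure probabilities over $v$ completes the proof.
\end{proof}

\section{Large Deviations of the Entries of $U$}\label{sec:growth}
Fix a step $k$, and write
\[m=m_k,\qquad\ell=\ell_k,\qquad V=\lceil\ell^{3/2}\rceil,\qquad t_0=\max(k-V,1),\qquad\cG=\cG_{t_0-1}.\]
Asymptotics are as $m\to\infty$, and negligibility refers to step $k$. When we say that a conditional probability equals $m^{-J+o(1)}$, we mean that for each $\delta>0$ it lies between $m^{-J-\delta}$ and $m^{-J+\delta}$ outside a negligible event.

\begin{proposition}\label{prop:entry}
Suppose that $k>V$. For fixed $x>\sqrt2$, with $\lambda=\lambda(x)$ and $u=x\sqrt\lambda$,
\begin{equation}\label{eq:entry}
\P\left[|U_{k,k+1}|>u\sqrt k\mid\cG\right]=m^{-I(x)-\lambda+o(1)} .
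\end{equation}
For fixed $x>1$, we also have $\P[|U_{kk}|>x\sqrt k]\le m^{-\psi(x^{-2})+o(1)}$. If instead $k\le V$, then the event $\max(|U_{kk}|,|U_{k,k+1}|)>\ell$ is negligible.
\end{proposition}

We prove this in the next three subsections.

\subsection{A Product Formula}
For $t\le k$, let $Z_t=[z_{t,k}\;\,z_{t,k+1}]\in\R^{n\times2}$, and let $B_t$ be the inverse of the upper triangular matrix formed by rows $k$ and $k+1$ of $Z_t$. For $t<k$, put
\[w_t=P_{N_{t,k-1}}p_t,\qquad R_t=\|w_t\|^2,\qquad\zeta_t=Z_t^Tp_t,\qquad y_t=\zeta_t/\sqrt{R_t}.\]
Let $\eta$ be the row vector $(\eta_{k,k},\eta_{k,k+1})$.

The columns of $Z_t-w_t\zeta_t^T/R_t$ lie in $N_{t+1,k+1}$, are orthogonal to $N_{t+1,k-1}$, and have Gram matrix $I+y_ty_t^T$. Orthonormalizing them gives
\begin{equation}\label{eq:recursion}
Z_{t+1}=(Z_t-w_t\zeta_t^T/R_t)\,C(y_t)^{-1},\qquad B_{t+1}=C(y_t)B_t,\qquad B_1=I .
\end{equation}
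The columns of $Z_kB_k$ are the vectors in $N_{k,k+1}$ whose coordinates $k,k+1$ equal $(1,0)$ and $(0,1)$. Their inner products with $p_k$ are entries of the Schur complement, so
\begin{equation}\label{eq:product}
(U_{kk},U_{k,k+1})=\eta B_k=\eta DB_{t_0},\qquad D=C(y_{k-1})\cdots C(y_{t_0}).
\end{equation}
The matrix $B_{t_0}$ is $\cG$-measurable, and it is nearly deterministic.

\begin{lemma}\label{lm:lln}
If $k>V$, then $B_{t_0}=\sqrt{k/V}\,(I+O(\ell^{-0.2}))$ outside a negligible event.
\end{lemma}

\begin{proof}
For a unit vector $e\in\R^2$, the number $\|B_{t_0}e\|$ is the least norm of a vector in $N_{t_0,k+1}$ whose coordinates $k,k+1$ equal $e$. Rotating columns $k$ and $k+1$ of $G$ changes neither its law nor the first $k-1$ pivot indices. So the law of $\|B_{t_0}e\|$ does not depend on $e$. Three choices of $e$ determine $B_{t_0}^TB_{t_0}$, and it suffices to show that
\[\log\|B_{t_0}e_1\|^2=\sum_{t<t_0}\log\left(1+\frac{\eta_{t,k}^2}{R_t}\right)=\log\frac kV+O(\ell^{-0.2}).\]
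Write $v=k-t>V$ and $\delta_t=\ell_t^{0.55}(v^{-1/2}+\ell_t^{-2})$. Since $m_t=m+v$, both $\max_t\delta_t$ and $\sum_t\delta_t/v$ are $O(\ell^{-0.2})$.

Split $\eta_{t,t+1},\ldots,\eta_{t,k-1}$ into blocks of sizes between $d/2$ and $d$, where $d=\min(v-1,\lfloor\ell_t^4\rfloor)$. Apply Proposition \ref{prop:compare} and a $\chi^2$ tail bound to each block, together with the direction $z_t$. Outside an event negligible at step $t$, every block has mean square $1+O(\delta_t)$. By \eqref{eq:crude}, we may also assume that $\theta_t^2,\eta_{t,k}^2\le\ell_t^{1.1}\le v\delta_t$. The union of the exceptional events over $t<t_0$ is negligible at step $k$. Outside it, the $t$th summand is $(1+O(\delta_t))\eta_{t,k}^2/v$.

It remains to estimate $\sum_tc_t\eta_{t,k}^2$ for the deterministic weights $c_t=(1\pm C\delta_t)/v$. Let $\xi_t=\eta_{t,k}^2\mathbf 1\{\theta_t\ge\tau_t\}$ on $\cR_t$, and $\xi_t=1$ otherwise. On $\cR_k$ we have $\xi_t=\eta_{t,k}^2$. On $\cR_t$, the conditional law of $\eta_{t,k}$ restricted to $\{\theta_t\ge\tau_t\}$ is at most $1+\epsilon_t$ times the normal law, and has mass at least $1-e^{-\ell_t^2}$. Hence
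\[\E[e^{\xi_t/4}\mid\cG_{t-1}]\le3,\qquad\E[\xi_t\mid\cG_{t-1}]=1+O(\sqrt{\epsilon_t})=1+O(\delta_t).\]
The first bound shows that the centered variable $\bar\xi_t=\xi_t-\E[\xi_t\mid\cG_{t-1}]$ satisfies $\E[e^{r\bar\xi_t}\mid\cG_{t-1}]\le e^{Cr^2}$ for $|r|\le\frac18$. Since $c_t\le2/V$ and $\sum_tc_t^2=O(1/V)$, the exponential Markov inequality gives
\[\P\Big[\Big|\sum_tc_t\bar\xi_t\Big|>\ell^{-0.2}\Big]\le2e^{-cV\ell^{-0.4}},\]
which is negligible. Finally, $\sum_{V<v<k}1/v=\log(k/V)+O(1/V)$.
\end{proof}

\subsection{The Upper Bounds in Proposition \ref{prop:entry}}
Set
\[s=\lfloor\tau_k^2\rfloor-2,\qquad f_t=s+k-t-1,\qquad\nu_0=s+1+k-t_0 .\]
In Lemma \ref{lm:wishart}, match step $t$ with $\nu=f_t+2$. If the $y_t$, $t_0\le t<k$, were independent with densities $q_{f_t}$, then $D$ would have the law of
\[\hat D=\hat B_{s+1}\hat B_{\nu_0}^{-1},\]
and $\hat D$ is independent of $\hat B_{\nu_0}$.

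Apply Proposition \ref{prop:compare} with $E=N_{t,k+1}$ for $t=k,k-1,\ldots,t_0$. On $\cR_k\cap\{\theta_k\ge\tau_k\}$, the conditional law of the array $(\eta_{t,j})_{t_0\le t\le k,\;t\le j\le k+1}$ given $\cG$ is at most $(1+\epsilon_k)^{V+1}\le2$ times a product law. In that product the rows are independent, and each has the ideal law restricted to $\theta_t\ge\tau_t$.

Under the ideal law, $R_t=\theta_t^2+\chi^2_{v-1}$ with $v=k-t$. Given $\theta_t$, and writing $r=\|y\|^2$, the density of $y_t$ at $y$ is
\[\E\left[\frac{R_t}{2\pi}e^{-R_tr/2}\,\Big|\,\theta_t\right]=\frac{e^{-\theta_t^2r/2}}{2\pi(1+r)^{(v-1)/2}}\left(\theta_t^2+\frac{v-1}{1+r}\right)\le\frac{\theta_t^2+v-1}{f_t}\,q_{f_t}(y).\]
Here we used $e^{-r}\le(1+r)^{-1}$ and $\theta_t^2\ge s+2$. Also $\E(\theta_t^2-s)_+=O(\log\ell)$. After averaging over the $\theta_t$, the product of the prefactors is at most
\[\prod_t\left(1+\frac{C\log\ell}{f_t}\right)\le e^{C\log^2\ell}=m^{o(1)}.\]
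Therefore, uniformly over Borel sets $\mathcal A\subset\R^2$,
\begin{equation}\label{eq:dominate}
\P[\eta D\in\mathcal A,\ \cR_k,\ \theta_k\ge\tau_k\mid\cG]\le m^{o(1)}\,\P[\hat\eta\hat D\in\mathcal A],
\end{equation}
where $\hat\eta$ is independent of the Wishart chain and has the ideal law conditioned on $|\hat\eta_1|\ge\tau_k$.

With $S_0,S_1,S_2$ as in Lemma \ref{lm:wishart} for $\nu=s+1$, let
\[Y=\hat\eta\hat B_{s+1}=\left(\frac{\hat\eta_1}{S_1},\ \frac{\hat\eta_2-\hat\eta_1S_0/S_1}{S_2}\right).\]
Write $(S_1^2,S_2^2,\hat\eta_1^2)=2\ell(\alpha,\beta,\vartheta)$. Then $Y_1^2=\vartheta/\alpha$. Given $(\alpha,\beta,\vartheta)$, the variable $Y_2$ is centered Gaussian with variance $(1+\vartheta/\alpha)/(2\ell\beta)$.

Since $s\sim2\ell$, Chernoff bounds give large deviation upper bounds at speed $\ell$ for the independent variables $\alpha$, $\beta$, $\vartheta$. The rates are $\psi(\alpha)$, $\psi(\beta)$ and $\vartheta-1$, and $\vartheta\ge1-o(1)$ always. By Lemma \ref{lm:rate}, for fixed $u>0$ and $x>1$,
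\begin{equation}\label{eq:model}
\P[|Y_2|>u]\le m^{-J(u)+o(1)},\qquad\P[|Y_1|>x]\le m^{-\psi(x^{-2})+o(1)},
\end{equation}
where $J(u)=\min_y\,(I(y)+u^2/y^2)$. Both exponents are continuous and tend to infinity with their arguments. In particular, \eqref{eq:model} remains true when $Y$ is multiplied on the right by any matrix $I+o(1)$, since the event $\|Y\|>A$ can be discarded for a large constant $A$.

Let $k>V$. With probability at least $\frac12$, independently of $\hat\eta\hat D$, we have $\hat B_{\nu_0}=V^{-1/2}(I+o(1))$. On this event, Lemma \ref{lm:lln} gives $\hat\eta\hat DB_{t_0}=\sqrt k\,Y(I+o(1))$. Now \eqref{eq:product}, \eqref{eq:dominate}, \eqref{eq:model} and Propositions \ref{prop:compare} and \ref{prop:regular} give both upper bounds, because $J(x\sqrt\lambda)=I(x)+\lambda$.

If $k\le V$, then $B_{t_0}=I$, and $\|\hat B_{\nu_0}^{-1}\|\le2\sqrt V$ with probability at least $\frac12$. On this event, $\|\hat\eta\hat D\|>\ell$ requires $\|Y\|>\ell/(2\sqrt V)$. This threshold tends to infinity, so the event is negligible. \qed

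\subsection{The Lower Bound in Proposition \ref{prop:entry}}
Let $a$ correspond to $x$ as in \eqref{eq:rate}, and put
\[b_1=\sqrt{1-a},\qquad b_2=\sqrt{a(1-a)},\qquad B_*=\begin{bmatrix}\sqrt a&-b_1\\0&a\end{bmatrix}^{-1}.\]
Then $b_1^2+b_2^2=\lambda$ and $(1,b_2)B_*e_2=u$. We steer $\sqrt{2\ell/V}\,D$ towards $B_*$ and $\eta/\sqrt{2\ell}$ towards $(1,b_2)$, while keeping every projected pivot row safe. We work conditionally on $\cG$, and $t$ ranges over $t_0\le t<k$.

\smallskip\noindent\emph{Step 1: the first $k-1$ columns.}
The objects $N_{t,k-1}$, $z_t$ and $\cK_t$ are determined by the earlier $w$'s, and do not change if any of these changes sign. By \eqref{eq:density}, the conditional law of $w_t$ given $\cG_{t-1}$ is even and depends only on these objects. So $\mathbf w=(w_t)$ evolves independently of the earlier $\zeta$'s, and its law is invariant under changes of sign of the individual $w_t$.

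Let $\mathcal L$ be the event that $\cR_{k-1}$ holds and that, for every $t$, the vector $w_t$ is $2$-safe at step $t$ and $|R_t-f_t|\le\ell^{0.8}$. This event depends only on $\mathbf w$ up to signs. By Proposition \ref{prop:compare}, Lemma \ref{lm:safe}(a) and (b), and a $\chi^2$ tail bound, the conditions at step $t$ fail on $\cR_t$ with conditional probability at most $e^{-c\ell^{0.1}}$. Hence $\P[\mathcal L\mid\cG]\ge\frac12$ outside a negligible event.

Let $h=h_{N_{t,k+1}}$. Given $\cG_{t-1}$ and $w_t$, the density of $\zeta_t$ with respect to Gaussian measure is $h(w_t+Z_t\zeta)$ divided by its Gaussian mean. That mean is at most $h(0)$. On $\mathcal L$, if $\|\zeta\|\le\ell^{0.1}$, then $w_t+Z_t\zeta$ is safe, and the density is at least $1-\epsilon_k$ by Lemma \ref{lm:safe}(c).

Let $\tilde\P$ be the law under which $\mathbf w$ has its true conditional distribution and the $\zeta_t$ are standard Gaussian, independent of each other and of $\mathbf w$. Multiplying the conditional densities, we obtain
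\begin{equation}\label{eq:reverse}
\P[\mathcal E\mid\cG]\ge\tfrac12\,\tilde\P[\mathcal E]
\end{equation}
for every event $\mathcal E\subset\mathcal L\cap\{\max_t\|\zeta_t\|\le\ell^{0.1}\}$ determined by $\mathbf w$ and the $\zeta_t$.

\smallskip\noindent\emph{Step 2: steering $D$.}
Let $\mathcal Y$ be the event that
\[\|y_t\|^2\le\ell^{0.1}/f_t\quad\text{for all }t,\qquad\big\|\sqrt{2\ell/V}\,D-B_*\big\|\le\ell^{-0.1}.\]
We first estimate its probability for the Wishart chain. The densities of $S_0,S_1,S_2$ show that $\|\sqrt{2\ell}\,\hat B_{s+1}-B_*\|\le\ell^{-0.2}$ with probability $m^{-I(x)-b_1^2+o(1)}$, as $I(x)=\psi(a)+\psi(a^2)$. On this event, both eigenvalues of $\Omega_{s+1}$ have order $\ell$. The vectors $g_\nu$, $s+1<\nu\le\nu_0$, are independent of $\Omega_{s+1}$. So, with conditional probability $1-o(1)$,
\[\|g_\nu\|^2\le\ell^{0.05}\quad\text{and}\quad\Omega_{\nu-1}\succeq c\nu I\quad\text{for all such }\nu,\qquad\Omega_{\nu_0}=V(I+O(\ell^{-0.2})).\]
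By Lemma \ref{lm:wishart}, these conditions imply $\mathcal Y$.

Under $\tilde\P$, given $\mathbf w\in\mathcal L$, the $y_t$ are independent with densities $\frac{R_t}{2\pi}e^{-R_tr/2}$, where $r=\|y\|^2$. For $r\le\ell^{0.1}/f_t$, the logarithm of the ratio of this density to $q_{f_t}$ is at least
\[\log\frac{R_t}{f_t}-\frac{(R_t-f_t)r}2-\frac{f_tr^2}4\ge-\frac{C\ell^{0.9}}{f_t}.\]
The sum of these errors is $O(\ell^{0.9}\log\ell)=o(\ell)$. Therefore $\tilde\P[\mathcal L\cap\mathcal Y]\ge m^{-I(x)-b_1^2-o(1)}$. On $\mathcal L\cap\mathcal Y$ we have $\|\zeta_t\|^2\le2\ell^{0.1}$ and $\|y_t\|^2\le\ell^{-0.9}$.

\smallskip\noindent\emph{Step 3: the recent normals.}
For $t_0\le i<k$ we have $z_i^TZ_i=0$, so \eqref{eq:recursion} gives
\[z_i^TZ_k=-\sum_{t=i}^{k-1}\frac{z_i\cdot w_t}{\sqrt{R_t}}\;y_t^T\,C(y_t)^{-1}\cdots C(y_{k-1})^{-1}.\]
The vectors $w_t/\sqrt{R_t}$ are orthonormal, and $\|C(y)^{-1}\|\le1$. On $\mathcal L\cap\mathcal Y$, the squared norms of the summands thus add up to at most $\ell^{-0.9}$. Under $\tilde\P$, condition on the $\zeta_t$ and on the $w_t$ up to sign. The summands then carry independent uniform signs. By Hoeffding's inequality, with probability $1-o(1)$,
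\begin{equation}\label{eq:recent}
\|z_i^TZ_k\|\le\ell^{-1/4}\qquad\text{for all }t_0\le i<k .
\end{equation}
Let $\mathcal E\in\cG_{k-1}$ be the intersection of $\mathcal L$, $\mathcal Y$ and \eqref{eq:recent}. By \eqref{eq:reverse},
\[\P[\mathcal E\mid\cG]\ge m^{-I(x)-b_1^2-o(1)}.\]

\smallskip\noindent\emph{Step 4: row $k$.}
By Proposition \ref{prop:regular}, the last bound survives intersecting $\mathcal E$ with $\cR_k$ and with the event \eqref{eq:plane} at step $k$. On this intersection, $\|P_{N_{k,k+1}}z_i\|=o(1)$ uniformly in $i<k$, by \eqref{eq:recent} for $i\ge t_0$ and by \eqref{eq:plane} for $i<t_0$. So every vector of length $O(\sqrt\ell)$ in $N_{k,k+1}$ is safe. Fix $\delta>0$. By Proposition \ref{prop:compare}, the event
\[\eta_{k,k}\in[\tau_k,\bar\tau_k],\qquad\eta_{k,k+1}/\sqrt{2\ell}\in[b_2+\delta,b_2+2\delta]\]
has probability at least $m^{-(b_2+\delta)^2-o(1)}$ given $\cG_{k-1}$. When it occurs, \eqref{eq:product} and Lemma \ref{lm:lln} give $U_{k,k+1}/\sqrt k\ge u+\delta/a-o(1)>u$. Letting $\delta\to0$ proves the lower bound in \eqref{eq:entry}. \qed

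\subsection{From One Entry to a Row}
Let $X_k$ be the norm of row $k$ of $L^{-1}$, and put $\tilde X_k=X_k\sqrt{2\ell/k}$. Let $\cH_t\subset\cG_t$ be generated by the leading $t\times t$ block of $\Pi(G)$. Then $X_k$ is $\cH_k$-measurable. The first $k$ pivot indices depend only on the first $k$ columns of $G$, so
\begin{equation}\label{eq:factor}
U_{kj}=X_kW_j\qquad(j>k),
\end{equation}
where the $W_j$ are independent standard normals, independent of those columns.

\begin{proposition}\label{prop:norm}
If $k>V$ and $x>\sqrt2$ is fixed, then $\P[\tilde X_k>x\mid\cH_{t_0-1}]=m^{-I(x)+o(1)}$.
\end{proposition}

\begin{proof}
Write $\P'$ for probability conditional on $\cH_{t_0-1}$. With $u$ and $\lambda$ as in Proposition \ref{prop:entry}, let
\[\mathcal U=\{|U_{k,k+1}|>u\sqrt k\}=\{\tilde X_k|W_{k+1}|>u\sqrt{2\ell}\}.\]
Averaging \eqref{eq:entry} gives $\P'[\mathcal U]=m^{-I(x)-\lambda+o(1)}$. Since
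\[\P'[\tilde X_k>x]\,\P[W^2>2\lambda\ell]\le\P'[\mathcal U],\]
the upper bound follows, for every $x>\sqrt2$.

This upper bound gives $\P'[\mathcal U,\ y<\tilde X_k\le y']\le m^{-I(y)-u^2/y'^2+o(1)}$ for $0\le y<y'$. Fix $\delta>0$. Cover a long bounded interval by finitely many short ones, and use $I(y)\to\infty$ beyond it. The minimizer in Lemma \ref{lm:rate} is unique, so for some $c>0$,
\[\P'[\mathcal U,\ |\tilde X_k-x|\ge\delta]\le m^{-I(x)-\lambda-c}.\]
Consequently
\[\P'[\tilde X_k>x-\delta]\;\P\left[W^2>\frac{2\ell u^2}{(x+\delta)^2}\right]\ge m^{-I(x)-\lambda-o(1)} .\]
Replace $x$ by $x+\delta$ and let $\delta\to0$ to obtain the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:row}]
Let $\varrho=\max_{j>k}W_j^2/(2\ell)$. By \eqref{eq:factor},
\[M_k=\max\big(|U_{kk}|,\ \tilde X_k\sqrt{\varrho k}\big).\]
For fixed $\delta>0$, the event $\varrho<1-\delta$ is negligible. Proposition \ref{prop:norm} therefore gives the lower bound.

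For $r\ge1$ we have $\P[\varrho>r]\le m^{1-r}$, and Lemma \ref{lm:rate} gives
\[I(x/\sqrt r)+r-1\ge I(x)-\lambda\log r+r-1\ge I(x).\]
Partitioning the range of $\varrho$ and using independence yields the upper bound for $\tilde X_k\sqrt{\varrho}$. Proposition \ref{prop:entry} handles $U_{kk}$, because the point $(x^{-2},1,1)$ in \eqref{eq:var} shows that $\psi(x^{-2})\ge I(x)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:tail}}
We first record two consequences of the above.

For a row with $k\le V$, we have $m\sim n$, and all $U_{kj}$ with $j>k$ have the same law. By Proposition \ref{prop:entry}, all entries in all such rows are at most $\log n$, except with probability $O(n^{-A})$. Hence, by Theorem \ref{thm:row}, for $x>\kappa$ and $\mu\to\infty$,
\begin{equation}\label{eq:upper}
\P\left[M_k>\max(x\sqrt k,\log n)\text{ for some }k\text{ with }m_k>\mu\right]\le\mu^{1-I(x)+o(1)},
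\end{equation}
uniformly in $n\ge\mu$.

Next, let $\mathcal J$ be an interval of $\mu^{1+o(1)}$ steps, each with $m_k=\mu^{1+o(1)}$ and $k>V$. For $x>\sqrt2$ and every $A$, we claim that
\begin{equation}\label{eq:lower}
\P\left[M_k>x\sqrt k\text{ for some }k\in\mathcal J\right]\ge1-\exp\big(-\mu^{1-I(x)-o(1)}\big)-O(\mu^{-A}).
\end{equation}
Fix $x'>x$, and choose $\mu^{1-o(1)}$ steps of $\mathcal J$ whose gaps exceed every value of $V$ on $\mathcal J$. For each chosen $k$, the variables $\tilde X$ at earlier chosen steps are $\cH_{t_0-1}$-measurable. By Proposition \ref{prop:norm}, outside an event of probability $O(\mu^{-A})$, every chosen step has conditional probability at least $\mu^{-I(x')-o(1)}$ of satisfying $\tilde X_k>x'$. We may also assume that $\varrho\ge(x/x')^2$ at all chosen steps. Successive conditioning, followed by $x'\to x$, proves \eqref{eq:lower}.

\begin{proof}[Proof of Theorem \ref{thm:tail}]
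Take $\mu=n^\delta$. The upper bound is \eqref{eq:upper}. For the lower bound, apply \eqref{eq:lower} to the steps with $2\mu\le m_k\le3\mu$, where $k\sim n$, using a threshold slightly larger than $x$. Then use the continuity of $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound in (i) follows from \eqref{eq:upper} with $\mu=n-k_n$. For the lower bound, apply \eqref{eq:lower} with $\mu=n$ and $\sqrt2<x<\kappa$ to the steps in $[k_n-2\delta n,\,k_n-\delta n]$. Then let $\delta\to0$ and $x\to\kappa$.

For (ii), recall that $\|L\|_{\max}=1$ and $\|G\|_{\max}/(2\sqrt{\log n})\to1$ in probability. It therefore suffices to prove the assertions for $\|U\|_{\max}/\sqrt n$. The case $x<\kappa$ follows from (i).

Fix $x>\kappa$ and a large constant $m$, and put $k=n-m+1$. Let $S$ be the $m\times m$ Schur complement before step $k$, and let $\mathcal F$ be generated by the first $k-1$ columns of $G$. Given $\mathcal F$, the columns of $S$ are independent and identically distributed centered Gaussian vectors. The largest absolute value in the first column is $|U_{kk}|$. Since $\psi(1/25)>2$, Proposition \ref{prop:entry} gives
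\[\P[\|S\|_{\max}>5\sqrt n]\le1/m\]
for all large $n$. Each elimination step at most doubles the largest entry, so the last $m$ rows of $U$ are bounded by $2^m\|S\|_{\max}$. By \eqref{eq:upper}, the event $\mathcal A=\{\max_{j<k}M_j\le x\sqrt n\}$ has probability tending to one as $m\to\infty$, uniformly in large $n$. This proves tightness.

Choose $m$ so that $\mathcal A\cap\{\|S\|_{\max}\le5\sqrt n\}$ has probability at least $\frac12$. With probability at least $\frac14$, its conditional probability given $\mathcal F$ is at least $\frac14$. In that case every entry of $S$ has conditional standard deviation at most $16\sqrt n$, and $\mathcal A$ is an intersection of symmetric slabs in the last $m$ columns of $G$. Applying \v Sid\'ak's inequality once for each entry of $S$ gives
\[\P\left[\mathcal A,\ \|S\|_{\max}\le2^{-m}\sqrt n\right]\ge\tfrac1{16}\,\P\left[|W|\le2^{-m-4}\right]^{m^2}>0 .\]
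On this event $\|U\|_{\max}\le x\sqrt n$, which proves the bound on the lower limit.

Finally, for a fixed large $m$, Proposition \ref{prop:norm} gives $\P[\tilde X_k>2]\ge m^{-I(2)-1}$ for all large $n$. By \eqref{eq:factor}, the entry $|U_{k,k+1}|$ then exceeds any given multiple of $\sqrt n$ with probability bounded away from zero. This proves the bound on the upper limit.
\end{proof}

\end{document}
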